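\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\diam}{diam}

\title{Measuring Model Fairness under Many-Valued Noisy Covariates:\\ The Limits of Error Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness audits often control for a covariate that is available only through a proxy. For a binary covariate, Prost et al.\ showed that the mistakes of the proxy cancel when its precision equals its recall. The error of the audit is then at most of order $\gamma\eps$, where $\gamma$ is the error rate of the proxy and $\eps$ measures how differently the model treats different mistakes. We determine how far this guarantee extends to covariates with many values. Let $H$ be the graph joining the values that the proxy may confuse. For every $H$, we find the minimax error of a smoothly weighted audit up to absolute constants: the product $\gamma\eps$ is amplified by the Gromov hyperbolicity of $H$, until it saturates. For an audit of a fixed set of values we find the exact constant at small error rates. The lower bounds hold against every estimator that knows the observed data, a validation distribution without group labels, and all precisions and recalls in each group. In particular, cancellation survives for one ordinal covariate or a taxonomy, and it gives no gain in order for two ordinal covariates. Finally, no short list of further performance measures repairs this. With $D\ge2$ ordinal covariates, the best $N$ continuous statistics of the confusion matrices reduce the error by a factor of order $N^{1/D}$ and no more.
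\end{abstract}

\section{Introduction}
\label{sec:intro}

Machine learning systems are routinely audited for group fairness, and many audits compare groups only among examples that agree on some covariate. A toxicity model may be compared across demographic groups within a topic, and a recommender among items of similar quality. The covariate is seldom recorded together with the group, so the auditor substitutes a prediction of it. How much does this substitution cost?

Prost et al.~\cite{prost} studied this question for a binary prediction $y$, group $\ell$, covariate $v$ and proxy $\hat v$. The target is the conditional statistical parity gap
\[
G=\Pr[y=1\mid v=1,\ell=1]-\Pr[y=1\mid v=1,\ell=0],
\]
and the estimate $\hat G$ is the same expression with $\hat v$ in place of $v$. They proved that $|G-\hat G|\le2\gamma_A$ if precision and recall are at least $1-\gamma_A$ in both groups. They also found that the error can be much smaller, because false positives and false negatives cancel. Suppose that in one group the precision is $1-p$, the recall is $1-r$, and the positive rates of the model on the two kinds of mistakes differ by at most $\eps$. The argument for their Case B1 bounds the error in that group by
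\begin{equation}
\label{eq:binary}
|p-r|+\eps r .
\end{equation}
Matching precision to recall therefore leaves only a product of two small numbers, and no independence assumption is needed.

The covariates that motivate their work, such as topic and item quality, have many values. One would hope to get the same benefit by matching precision to recall for every value. With two values, this forces the mistakes in the two directions to be equally frequent. With three values, the mistakes can instead run around a cycle, and they can run in opposite directions in the two groups. Precision and recall do not reveal the direction. Our goal is to measure the damage that such cycles can do.

We describe the proxy by its \emph{confusion graph} $H$, whose edges are the pairs of values that may be confused. In Section~\ref{sec:simple} we show that exact cancellation holds on trees and fails on every other connected graph. We also find the exact worst-case error for an audit of a fixed set of values.

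Sections~\ref{sec:upper} to~\ref{sec:synthesis} contain the main result. When there are many values it is natural to weight them smoothly, with weights that change by at most $1/h$ along an edge. Let $\gamma$ bound the error rate of the proxy, and let $\gamma_B$ bound the mismatch between the laws of $v$ and $\hat v$. We prove that for every confusion graph the smallest worst-case error of any estimator is, up to absolute constants,
\begin{equation}
\label{eq:rate}
B=\frac1h\Big[\gamma_B+\gamma\cdot\min\big\{1,\ \eps h,\ \eps\,(1+\delta(H))\big\}\Big].
\end{equation}
Here $\delta(H)$ is the Gromov hyperbolicity of $H$, a standard measure of how far its metric is from that of a tree. For a single edge and $h=1$, the rate is $\gamma_B+\gamma\eps$, which has the form of~\eqref{eq:binary}.

As an example, let item quality be graded from $0$ to $n$, and let the proxy be off by at most one level. Suppose that precision equals recall for every value, and that the model and the weights vary on the scale of the whole range. The optimal error is then of order $\gamma/n^2$. If the audit also controls for a second graded covariate, the optimal error is of order $\gamma/n$. This is what one gets with no matching of precision to recall and no assumption on the model.

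In Section~\ref{sec:reports} we ask whether other performance measures could take the place of precision and recall. For $D\ge2$ graded covariates, the best report of $N$ continuous statistics gives error of order $\gamma/(nN^{1/D})$. To recover $\gamma/n^2$, the size of the report must be proportional to that of the whole confusion matrix.

\medskip
\noindent\textbf{Note:} Our results concern population quantities, so the lower bounds persist with unlimited data. They are worst-case statements and do not say how often cyclic mistakes occur in deployed proxies. As in~\cite{prost}, they apply to conditional equal opportunity after restricting to examples whose true label is positive. We have not optimized the absolute constants.

\section{Related Work}
\label{sec:related}

The closest work is that of Prost et al.~\cite{prost}. The setting and the idea of cancelling mistakes are theirs, and our conditions extend those of their Case B1. To our knowledge, no minimax bounds were known for this cancellation with a many-valued covariate.

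\paragraph{Evaluating with proxies.}
Most work concerns a proxy for the sensitive attribute. It includes analyses of bias~\cite{chen,awasthi}, partial identification~\cite{kallus}, tight bounds for equalized odds~\cite{bharti}, and bounds in terms of transition matrices~\cite{zhu}. Fogliato et al.~\cite{fogliato} treat a noisy binary label. Dong et al.~\cite{dong} construct many-valued proxies whose class counts match a reference distribution. Matching the true counts in each group is the same as making precision equal to recall.

Xin, Hooker and Huang~\cite{xin} study regression on a many-valued proxy for race. They distinguish matched counts, which they call neutrality, from a symmetric confusion matrix, which they call detailed balance, and they show that disparities shrink when both hold. Our results quantify, for a noisy covariate, the cost of having the first condition without the second. Second-order bias is also familiar from the theory of small measurement errors~\cite{chesher}, where the error has mean zero given the covariate. We do not assume this. In Stein's method, R\"ollin~\cite{rollin} observed that equal marginals can replace exchangeability for real-valued variables, which is related to the behavior we find on paths.

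\paragraph{Geometric tools.}
Hyperbolicity and its equivalence with a linear isoperimetric inequality are due to Gromov~\cite{gromov}; see~\cite[Chapter III.H]{bh}. Wenger characterized metric trees~\cite{wengertrees} and hyperbolic spaces~\cite[Lemma 4.2]{wengersharp} by the signed areas that pairs of Lipschitz functions enclose along loops. That signed area turns out to be the error of an audit. We need bounds that are linear in $\delta(H)$ on every finite graph and hold for functions of prescribed range, so we prove them in full. Lemma~\ref{lem:iso} uses the classical shortening of loops, and Lemma~\ref{lem:loop} uses the classical truncation of a thick triangle. In Section~\ref{sec:reports}, the use of the Borsuk--Ulam theorem against continuous summaries follows DeVore, Howard and Micchelli~\cite{dhm}. The rounding argument there is a discrete form of the Federer--Fleming deformation~\cite{ff}.

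\section{Notation and Preliminaries}
\label{sec:notation}

Let $H$ be a finite connected graph with at least one edge, vertex set $V$ and shortest-path distance $d$. Lipschitz constants refer to $d$. The variables $y,\ell$ take values in $\{0,1\}$, and $v,\hat v$ take values in $V$ with $d(v,\hat v)\le1$. We write $\E_l$ for expectation given $\ell=l$, and define
\[
F_l(s,t)=\Pr[v=s,\hat v=t\mid\ell=l],\qquad
f_l(s,t)=\Pr[y=1\mid v=s,\hat v=t,\ell=l].
\]
We call $F_l$ the \emph{confusion matrix} of group $l$. A \emph{cell} is a pair $(s,t)$ with $F_l(s,t)>0$, and a \emph{mistake} is a cell with $s\ne t$. The laws of $v$ and $\hat v$ in group $l$ are $\pi_l$ and $\hat\pi_l$.

\medskip
\noindent\textbf{The fairness metric.}
A \emph{stratum of width $h\ge1$} is a $(1/h)$-Lipschitz function $w:V\to[0,1]$. Its \emph{mass} in group $l$ is $Z_l=\E_l\,w(v)$. Assuming that the denominators are positive, put
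\[
\mu_l=\frac{\E_l[y\,w(v)]}{\E_l\,w(v)},\qquad
\hat\mu_l=\frac{\E_l[y\,w(\hat v)]}{\E_l\,w(\hat v)},\qquad
G=\mu_1-\mu_0,\qquad \hat G=\hat\mu_1-\hat\mu_0 .
\]
The indicator of a set is a \emph{hard} stratum, and has width $1$. In general, $G$ and $\hat G$ are the gaps of~\cite{prost} for the binary covariate $\mathbf 1\{\theta\le w(v)\}$ and its proxy $\mathbf 1\{\theta\le w(\hat v)\}$, where $\theta$ is an independent uniform threshold in $[0,1]$. The precision and recall of the stratum are those of this binary proxy. They equal $\E_l\min\{w(v),w(\hat v)\}$ divided by $\E_l\,w(\hat v)$ and by $\E_l\,w(v)$, respectively.

\medskip
\noindent\textbf{Classifier performance.}
The proxy has \emph{error rate} $\gamma$ and \emph{imbalance} $\gamma_B$ if, in both groups,
\[
\Pr[v\ne\hat v\mid\ell=l]\le\gamma,\qquad W_1(\pi_l,\hat\pi_l)\le\gamma_B .
\]
Here $W_1$ is the least expected distance over all couplings. Since $F_l$ is one such coupling, we always take $\gamma_B\le\gamma$. The proxy is \emph{balanced} if $\pi_l=\hat\pi_l$ in both groups. In that case precision equals recall for every stratum.

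\medskip
\noindent\textbf{Outcome over the confusion matrix.}
Throughout, $0<\eps\le1$.

\begin{definition}[Closeness]
\emph{Closeness} holds with parameter $\eps$ if, in each group $l$, any two mistakes satisfy
\[
|f_l(s,t)-f_l(s',t')|\le\eps\cdot\diam\{s,t,s',t'\}.
\]
\emph{Strong closeness} holds if this is true for any two cells.
\end{definition}

When $H$ is a single edge, closeness is the ``closeness of diagonals'' condition of~\cite[Definition 6.1]{prost}. Strong closeness holds, for instance, if $f_l(s,t)$ is an $\eps$-Lipschitz function of $s$ alone or of $t$ alone.

\medskip
\noindent\textbf{Estimators.}
An \emph{estimator} is any rule, possibly randomized, that knows $H$ and the parameters and receives:
\begin{itemize}
\item the stratum $w$;
\item the exact laws of $(y,\hat v,\ell)$, of $(y,v,\hat v)$ and of $(v,\ell)$;
\item the precision and recall of every stratum in each group.
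\end{itemize}
Its error is the expected absolute difference between its output and $G$. The estimator $\hat G$ uses only $w$ and the first law.

Call a distribution \emph{ambiguous} if $\ell$ is a fair coin, $(y,\hat v)\perp\ell$, $v\perp\ell$, and $F_0$ equals $F_1$ or its transpose. Each of our lower bounds comes from such a distribution.

\begin{lemma}
\label{lem:swap}
Let $P$ be ambiguous with gap $G$, and let $P'$ be obtained by exchanging the two groups. Every estimator has error at least $|G|$ on $P$ or on $P'$. This remains true if it receives any further input that is the same for $P$ and $P'$.
\end{lemma}

\begin{proof}
The exchange preserves the three laws. Since $\min\{w(s),w(t)\}$ is symmetric in $s$ and $t$, the two groups have the same precisions and the same recalls, so these are preserved too. The output $X$ therefore has the same law under $P$ and $P'$. The gap of $P'$ is $-G$, and $\E|X-G|+\E|X+G|\ge2|G|$.
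\end{proof}

\section{Simple cases}
\label{sec:simple}

We begin with three cases that show the role of cycles. Their proofs are in the Appendix.

\subsection{Case 1: $H$ is a tree.}

\begin{theorem}
\label{thm:tree}
Suppose that $H$ is a tree, the proxy is balanced, and $f_l(s,t)=f_l(t,s)$ whenever both are defined. Then $G=\hat G$ for every stratum.
\end{theorem}

This extends the case $p=r$, $\eps=0$ of~\eqref{eq:binary}. On a tree, mass that crosses an edge can only come back across the same edge.

\subsection{Case 2: $H$ contains a cycle.}

\begin{theorem}
\label{thm:cycle}
Suppose that $H$ contains a cycle, and let $0<\gamma<1$. There is a distribution with a balanced proxy such that:
\begin{enumerate}
\item every stratum has the same precision and recall in the two groups;
\item $y$ is a symmetric function of $(v,\hat v)$ that does not depend on the group;
\item some single value has precision and recall $1-\gamma$, and for this value $G=\gamma$ and $\hat G=-\gamma$.
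\end{enumerate}
\end{theorem}

Here the value-by-value analogues of both cancellation conditions of~\cite{prost}, Case B1 within groups and Case B2 across groups, hold exactly. Yet the audit reports the wrong sign, and its error attains their bound $2\gamma_A$, which assumes no cancellation. Three topics are enough. This does not contradict~\eqref{eq:binary}, because the symmetry of $y$ is lost when the other values are merged into one.

\subsection{Case 3: hard strata on any graph.}

A \emph{block} of $H$ is a bridge or a maximal 2-connected subgraph. Let $b(H)$ be the largest diameter of a block.

\begin{theorem}
\label{thm:hard}
Suppose that the proxy is balanced and closeness holds. If a hard stratum has precision and recall at least $1-\gamma_A$ in both groups, then
\[
|G-\hat G|\le2\gamma_A\min\{1,\eps\,b(H)\}.
\]
For every $H$, $\eps$ and $\gamma_A\le1/|V|$, no estimator has a smaller worst-case error under these assumptions, even if it also receives $F_0$ and $F_1$.
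\end{theorem}

The false negatives of a set can lie on one side of a block and its false positives on the other. The model may treat these two places very differently.

\subsection{Key take-aways.}

Balance only ensures that mistakes form cycles, and a cycle need not return the way it came. For hard strata every large block is harmful. For example, a graded covariate whose proxy can be off by one or two levels forms a single long block. Smooth strata will turn out to be more forgiving: for them this example is as good as a tree.

\section{Bounds based on the confusion graph}
\label{sec:upper}

\paragraph{Main equations.}
Since $\E_l[(y-\hat\mu_l)w(\hat v)]=0$, we have
\begin{equation}
\label{eq:main}
Z_l(\mu_l-\hat\mu_l)=\sum_{s,t}F_l(s,t)\,\big(f_l(s,t)-\hat\mu_l\big)\big(w(s)-w(t)\big).
\end{equation}
For $g,w:V\to\mathbb R$ and a closed walk $C=(x_0,\dots,x_L=x_0)$ of length $|C|=L$, define
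\[
\omega_{g,w}(s,t)=\frac{g(s)+g(t)}2\,\big(w(s)-w(t)\big),\qquad
A(C;g,w)=\sum_{i=0}^{L-1}\omega_{g,w}(x_i,x_{i+1}).
\]
This is the signed area of the plane polygon with vertices $(w(x_i),g(x_i))$. It is bilinear in $(g,w)$, is unchanged by adding constants to $g$ or $w$, and changes sign when $C$ is reversed. Collecting the coefficient of $g(x_i)$, with indices modulo $L$, gives
\begin{equation}
\label{eq:area}
A(C;g,w)=\frac12\sum_{i=0}^{L-1}g(x_i)\big(w(x_{i-1})-w(x_{i+1})\big)=-A(C;w,g).
\end{equation}

\subsection{Area and hyperbolicity}

\begin{definition}[Hyperbolicity]
A \emph{triangle} consists of three vertices and a shortest path, called a side, between each pair. The \emph{hyperbolicity} $\delta=\delta(H)$ is the least integer such that, in every triangle, each vertex of each side is within distance $\delta$ of a vertex on one of the other two sides.
\end{definition}

\begin{lemma}
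\label{lem:iso}
If $g$ and $w$ are $1$-Lipschitz, then every closed walk satisfies $|A(C;g,w)|\le49(1+\delta)|C|$.
\end{lemma}

\begin{proof}
Any two vertices of a closed walk of length $L$ are within distance $L/2$. After adding a constant we have $|g|\le L/4$ on the walk, so
\begin{equation}
\label{eq:quad}
|A(C;g,w)|\le L^2/4 .
\end{equation}
Put $\Delta=1+\delta$ and use induction on $L$. For $L<16\Delta$, the claim follows from~\eqref{eq:quad}.

Otherwise, fix a vertex $o$ and let $x$ be a vertex of $C$ farthest from $o$. Let $p$ and $q$ be the vertices $8\Delta$ steps before and after $x$ on $C$. Put $r=\lfloor d(p,q)/2\rfloor$, and choose $m$ on a shortest $p$--$q$ path at distance at least $r$ from both ends. We claim that every vertex $u$ satisfies
\[
d(u,m)\le\max\{d(u,p),d(u,q)\}-r+2\delta .
\]
Indeed, $m$ is within $\delta$ of a vertex $z$ on a shortest path from $u$ to one of $p,q$, say $p$. Then $d(z,p)\ge r-\delta$ and $d(u,m)\le d(u,p)-d(z,p)+\delta$.

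Applying the claim with $u=o$ and with $u=x$ gives
\[
d(o,x)\le d(o,m)+d(x,m)\le d(o,x)+8\Delta-2r+4\delta .
\]
Hence $d(p,q)\le2r+1\le12\Delta$. Replace the $16\Delta$ steps from $p$ to $q$ by a shortest path. This shortens $C$ by at least $4\Delta$. It changes $A$ by the area of a closed walk of length at most $28\Delta$, which by~\eqref{eq:quad} is at most $196\Delta^2=49\Delta\cdot4\Delta$ in absolute value. The induction is complete.
\end{proof}

\subsection{The error of $\hat G$}

\begin{theorem}
\label{thm:upper}
Suppose that the proxy has error rate $\gamma$ and imbalance $\gamma_B$, and that closeness holds. For every stratum of width $h$ and mass at least $\alpha$ in both groups,
\[
|G-\hat G|\le\frac{2}{\alpha h}\Big[\gamma_B+100\,\gamma\min\{1,\eps h,\eps(1+\delta)\}\Big].
\]
\end{theorem}

The bound does not depend on the number of values, or on the number or length of the cycles in $H$.

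\begin{proof}
Fix a group and drop the index $l$. We may assume that there is at least one mistake. As in McShane's extension~\cite{mcshane}, define
\[
g(x)=\min\Big\{1,\ \min_{\text{mistakes }(s',t')}\big[f(s',t')+\eps\,d(x,\{s',t'\})\big]\Big\}.
\]
This function is $\eps$-Lipschitz with values in $[0,1]$. Let $(s,t)$ and $(s',t')$ be mistakes and let $x\in\{s,t\}$. Then $\diam\{s,t,s',t'\}\le d(x,\{s',t'\})+2$, so closeness gives $f(s,t)-2\eps\le g(x)\le f(s,t)$. With $\omega=\omega_{g-\hat\mu,w}$, equation~\eqref{eq:main} yields
\begin{equation}
\label{eq:reduce}
\Big|Z(\mu-\hat\mu)-\sum_{s\ne t}F(s,t)\,\omega(s,t)\Big|\le\frac{2\gamma\eps}h .
\end{equation}

View the off-diagonal part of $F$ as a flow on directed edges. Its total mass is at most $\gamma$, and its net outflow is $\pi-\hat\pi$. Route an optimal coupling from $\hat\pi$ to $\pi$ along shortest paths. This gives a flow $F'$ with total mass at most $\gamma_B$ and net outflow $\hat\pi-\pi$. Since $|\omega|\le1/h$ on edges,
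\begin{equation}
\label{eq:return}
\Big|\sum_{s\ne t}F'(s,t)\,\omega(s,t)\Big|\le\frac{\gamma_B}h .
\end{equation}

The sum of the two flows has zero net outflow at every vertex. It is therefore a combination $\sum_Ca_CC$ of directed cycles, including cycles of length two, with $a_C\ge0$ and $\sum_Ca_C|C|\le2\gamma$. The sum of $\omega$ along $C$ is $A(C;g,w)$, and
\[
|A(C;g,w)|\le|C|\cdot\min\Big\{\frac1{2h},\ \frac\eps2,\ \frac{49\,\eps(1+\delta)}h\Big\}.
\]
The first bound follows by subtracting $1/2$ from $g$. The second follows in the same way after exchanging $g$ and $w$ by~\eqref{eq:area}. The third is Lemma~\ref{lem:iso}. Thus the cycles contribute at most $(98\gamma/h)\min\{1,\eps h,\eps(1+\delta)\}$.

Add~\eqref{eq:reduce} and~\eqref{eq:return}, noting that the last minimum is at least $\eps$. Dividing by $Z\ge\alpha$ and summing over the two groups proves the theorem.
\end{proof}

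If the confusion matrices are symmetric, the sum in~\eqref{eq:reduce} vanishes, and the error is at most $4\gamma\eps/(\alpha h)$ on every graph. The factor $1+\delta$ is the cost of assuming balance in place of symmetry.

\section{Lower bounds based on rotating mistakes}
\label{sec:lower}

\subsection{Intuition for the construction.}

We let the mistakes of the two groups travel around the same loop in opposite directions. Fix a closed walk $C=(x_0,\dots,x_L)$ and an $\eps$-Lipschitz function $g:V\to[0,1]$. The \emph{rotation along $C$} is the following distribution.
\begin{itemize}
\item Draw a fair coin $\ell$ and an independent uniform index $I$ modulo $L$. Set $\hat v=x_I$.
\item With probability $1-\gamma$ set $v=\hat v$. Otherwise set $v=x_{I-1}$ if $\ell=1$, and $v=x_{I+1}$ if $\ell=0$.
\item Given all of this, set $y=1$ with probability $g(\hat v)$.
\end{itemize}
The proxy is balanced and has error rate $\gamma$. Strong closeness holds because $f_l(s,t)=g(t)$. The distribution is ambiguous, with $F_0=F_1^{\top}$, and $\hat G=0$. A stratum has the same mass $Z$ in both groups, and~\eqref{eq:area} gives
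\begin{equation}
\label{eq:rotation}
Z\cdot G=\E_1[y\,w(v)]-\E_0[y\,w(v)]=\frac{2\gamma}{L}\,A(C;g,w).
\end{equation}

For example, let $C$ be the boundary of the grid $\{0,\dots,n\}^2$, and let $g$ and $w$ be the two coordinates divided by $n$. Then $L=4n$, $Z=1/2$ and $|A|=1$, so $|G|=\gamma/n$. Both functions are linear, so further smoothness would not help.

On a general graph we need a loop that encloses a large area per unit length. We first find a short loop that goes through a ball of radius $\delta$ and returns outside it. Since $g$ and $w$ must stay in $[0,1]$, we then make them oscillate, so that the polygon winds many times around a small region.

\subsection{A loop of large area}

\begin{lemma}
\label{lem:loop}
Suppose $\delta\ge1$. There are a vertex $m$ and a closed walk $C$ of length at most $30\delta$ with two parts. The first is a shortest path from some vertex $a'$ to some vertex $b'$ that passes through $m$. The second returns from $b'$ to $a'$, and all its vertices, including its ends, are at distance at least $\delta$ from $m$.
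\end{lemma}

\begin{proof}
By the definition of $\delta$, there are a triangle with corners $a,b,c$ and a vertex $m$ on the side from $a$ to $b$ whose distance from the union $\Gamma$ of the other two sides is exactly $\delta$. Call a vertex \emph{far} if its distance from $m$ is at least $\delta$. Every vertex of $\Gamma$ is far.

Walk from $m$ along its side towards $a$, and stop after $2\delta$ steps or on reaching $a$. Call the endpoint $a'$. There is a walk of length at most $\delta$, through far vertices, from $a'$ to some $a''\in\Gamma$. This is trivial if $a'=a$. Otherwise $d(a',m)=2\delta$, and we take a shortest path to $\Gamma$. Define $b'$ and $b''$ in the same way. Then $d(a'',m)\le3\delta$ and $d(a'',b'')\le6\delta$.

It remains to join $a''$ to $b''$ through far vertices in at most $24\delta$ steps. The set $\Gamma$ contains a shortest path $\Gamma_a$ from $a''$ to $c$ and a shortest path $\Gamma_b$ from $b''$ to $c$. If $d(a'',c)\le8\delta$, follow these two paths, whose total length is at most $8\delta+14\delta$.

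Otherwise let $z\in\Gamma_a$ be at distance $8\delta$ from $a''$. It is at distance at least $2\delta$ from every shortest $a''$--$b''$ path. The triangle with corners $a'',b'',c$ therefore gives a vertex $z'\in\Gamma_b$ with $d(z,z')\le\delta$. As $d(z,m)\ge5\delta$, a shortest path from $z$ to $z'$ uses only far vertices. Also $d(z',b'')\le\delta+8\delta+6\delta$. Go from $a''$ to $z$ along $\Gamma_a$, cross to $z'$, and continue to $b''$ along $\Gamma_b$. This takes at most $8\delta+\delta+15\delta=24\delta$ steps.

The whole closed walk has length at most $4\delta+2\delta+24\delta=30\delta$.
\end{proof}

\begin{lemma}
\label{lem:wind}
For every integer $\rho$ with $1\le\rho\le\delta$, there are $1$-Lipschitz functions $\phi,\psi:V\to[-\rho,\rho]$ such that the walk of Lemma~\ref{lem:loop} satisfies $A(C;\phi,\psi)\ge\rho|C|/60$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\delta/\rho\rfloor\ge\delta/(2\rho)$. Divide $[-k\rho,k\rho]$ into $k$ intervals of length $2\rho$, with centers $c_1<\dots<c_k$. On the $j$th interval put
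\[
\Phi(r)=(-1)^j\big(\rho-|r-c_j|\big),\qquad \Psi(r)=(-1)^j(c_j-r).
\]
The definitions agree at common endpoints. Extend both functions continuously to $\mathbb R$ by constants. They are $1$-Lipschitz with values in $[-\rho,\rho]$, and $|\Phi(r)|\le(\delta-|r|)_+$.

On $V$ define $u(x)=d(a',x)-d(a',m)$ and $\chi(x)=(\delta-d(x,m))_+$, and set
\[
\phi=\max\big\{-\chi,\min\{\chi,\Phi\circ u\}\big\},\qquad\psi=\Psi\circ u .
\]
These functions are $1$-Lipschitz with values in $[-\rho,\rho]$. On the second part of $C$ we have $\chi=0$, so $\phi=0$ and this part contributes nothing to $A$.

On the first part, $u$ increases by one at each step and takes every integer value in $[-\delta,\delta]$. There $|u|=d(\cdot,m)$, so $\phi=\Phi\circ u$. In the $j$th interval each step has $\psi(x_i)-\psi(x_{i+1})=(-1)^j$, and the averages $(\phi(x_i)+\phi(x_{i+1}))/2$ sum to $(-1)^j\rho^2$. Outside the intervals $\phi=0$. Hence $A(C;\phi,\psi)=k\rho^2\ge\rho\delta/2\ge\rho|C|/60$.
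\end{proof}

\subsection{The lower bound}

\begin{theorem}
\label{thm:lower}
Suppose $\delta\ge1$. For all $\gamma\in[0,1]$, $\eps$ and $h$, there are a rotation and a stratum of width $h$ and mass at least $1/2$ such that
\[
G\ge\frac{\gamma}{480\,h}\min\{1,\eps h,\eps\delta\}.
\]
\end{theorem}

By Lemma~\ref{lem:swap}, this is a lower bound for every estimator. A rotation also has the same outcome function in both groups, and it satisfies $y\perp v\mid\hat v,\ell$, which is Case 3 of~\cite{prost}. Adding these assumptions would therefore not remove the bound.

\begin{proof}
Let $\rho=\lfloor\min\{\delta,h,1/\eps\}\rfloor\ge1$, and take $C,\phi,\psi$ from Lemma~\ref{lem:wind}. Set
\begin{equation}
\label{eq:gw}
g=\frac12+\frac\eps2\,\phi,\qquad w=\frac34+\frac1{4h}\,\psi .
\end{equation}
Then $g$ is $\eps$-Lipschitz with values in $[0,1]$, and $w$ is $(1/h)$-Lipschitz with values in $[1/2,1]$. By~\eqref{eq:rotation} and $Z\le1$,
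\[
G\ge2\gamma\cdot\frac{\eps}{8h}\cdot\frac\rho{60}=\frac{\gamma\eps\rho}{240\,h}.
\]
Finally, $\rho\ge\frac12\min\{\delta,h,1/\eps\}$.
\end{proof}

\section{Synthesis: The minimax error.}
\label{sec:synthesis}

Consider all distributions that have error rate $\gamma$ and imbalance $\gamma_B$ and satisfy closeness with parameter $\eps$, together with all strata of width $h$ and mass at least $1/4$ in both groups. Let $\risk$ be the infimum, over estimators, of the worst-case error on this class.

\begin{theorem}
\label{thm:main}
For every confusion graph $H$ and all $0\le\gamma_B\le\gamma\le1/4$, $0<\eps\le1$ and $h\ge1$, the quantity $B$ in~\eqref{eq:rate} satisfies
\[
B/500\ \le\ \risk\ \le\ 800\,B .
\]
The upper bound is achieved by $\hat G$.
\end{theorem}

So the simple estimate $\hat G$ is optimal up to a constant on every graph, and the graph matters only through $\delta(H)$.

\begin{proof}
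The upper bound is Theorem~\ref{thm:upper} with $\alpha=1/4$.

For the lower bound we need two more ambiguous distributions, both supported on one edge $\{s,t\}$. Let $w(s)=1$ and let $w=1-1/(2h)$ elsewhere. In group $1$, let $(y,\hat v)$ be uniform on $\{0,1\}\times\{s,t\}$, and let $v=\hat v$ except as described below. Group $0$ is a copy of group $1$ with $y$ replaced by $1-y$, and the groups are equally likely. The distribution is then ambiguous, with $\hat\mu_1=1/2$ and $G=2(\mu_1-\hat\mu_1)$.

First, set $v=s$ on a part of the event $\{y=1,\hat v=t\}$ of probability $\gamma_B\le1/4$. The imbalance is $\gamma_B$, and closeness holds because there is only one mistake. By~\eqref{eq:main}, $G\ge\gamma_B/(2h)$.

Second, give each of the mistakes $(s,t)$ and $(t,s)$ probability $\gamma/2$, with $f_1(s,t)=(1+\eps)/2$ and $f_1(t,s)=(1-\eps)/2$. This is possible because each value of $(y,\hat v)$ has probability $1/4$. The proxy is balanced, closeness holds, and~\eqref{eq:main} gives $G\ge\gamma\eps/(2h)$.

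The class is closed under exchanging the groups. Apply Lemma~\ref{lem:swap} to these two distributions and, if $\delta\ge1$, to that of Theorem~\ref{thm:lower}. We obtain
\[
B\le\frac{\gamma_B}h+\frac{\gamma\eps}h+\frac\gamma h\min\{1,\eps h,\eps\delta\}\le(2+2+480)\,\risk. \qedhere
\]
\end{proof}

Table~\ref{tbl:rates} lists some consequences. For the grid, $\delta\le Dn$ because $Dn$ is the diameter. For $\delta\ge n$, take the corners $(0,0)$, $(n,n)$, $(0,n)$ of a two-dimensional face, and route the side between the first two through $(n,0)$. Taking $\gamma_B=\gamma$ and $\eps=1$ removes the assumptions of balance and closeness, and gives the rate $\gamma/h$. In the last two rows, these assumptions therefore gain only a constant factor.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Covariate & Confusion graph & $\delta(H)$ & Order of $\risk$\\
\midrule
One graded covariate & path & $0$ & $\gamma/n^2$\\
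The same, off by up to two levels & square of a path & $\le1$ & $\gamma/n^2$\\
Topic in a taxonomy & tree with siblings joined & $0$ & $\gamma/n^2$\\
Time of day & cycle of length $n\ge4$ & $\Theta(n)$ & $\gamma/n$\\
$D\ge2$ graded covariates & grid $\{0,\dots,n\}^D$ & in $[n,Dn]$ & $\gamma/n$\\
\bottomrule
\end{tabular}
\caption{Minimax error for a balanced proxy, with $h=n$ and $\eps=1/n$.}
\label{tbl:rates}
\end{table}

\section{Bounds based on other performance measures}
\label{sec:reports}

Precision and recall miss the direction of a rotation. The designer of a proxy could publish other statistics, such as mutual information or the net flow across chosen edges. We now determine how much any such list can help.

Let $H$ be the grid $\{0,\dots,n\}^D$ with $D\ge2$, so that $d$ is the $\ell_1$ distance. A \emph{report of size $N$} is a continuous map $T$ from pairs $(F_0,F_1)$ to $\mathbb R^N$. It may depend on the stratum and the parameters, but not on the model being audited. Restrict the class of Section~\ref{sec:synthesis} to balanced proxies and strong closeness. Let $\risk_N$ be the infimum of the worst-case error, over all reports of size $N$ and all estimators that also receive $T(F_0,F_1)$.

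\begin{theorem}
\label{thm:reports}
Let $N\ge0$ satisfy $N+1\le(n/4)^D$, and put $\lambda=n/(N+1)^{1/D}$. There is an absolute constant $K$ such that
\[
\frac1{192}\cdot\frac\gamma h\min\{1,\eps h,\eps\lambda\}\ \le\ \risk_N\ \le\ KD\cdot\frac\gamma h\min\{1,\eps h,\eps\lambda\}.
\]
The upper bound is achieved by a linear report that does not depend on the stratum.
\end{theorem}

For fixed $D$, $h=n$ and $\eps=1/n$, the rate is $\gamma/(n(N+1)^{1/D})$. Error $O(\gamma/n^2)$ thus requires $N=\Omega(n^D)$, which is the order of the number of possible cells. With one graded covariate, the same error needs no report at all.

\begin{proof}
\emph{Lower bound.}
We use the Borsuk--Ulam theorem~\cite{matousek}: a continuous map from the unit sphere of a norm on $\mathbb R^{N+1}$ to $\mathbb R^N$ takes the same value at some pair of points $\pm\xi$.

Let $\rho=\lfloor\min\{h,1/\eps,\lambda/4\}\rfloor\ge1$. The grid contains $\lfloor n/(2\rho)\rfloor^D\ge N+1$ cubes of side $2\rho$ with corners in $2\rho\mathbb Z^D$. Let $m_0,\dots,m_N$ be the centers of $N+1$ of them. Writing $x^{(i)}$ for the $i$th coordinate of $x$, put
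\[
\phi_j(x)=(\rho-d(x,m_j))_+,\qquad \psi(x)=\operatorname{dist}(x^{(1)},4\rho\mathbb Z)-\rho .
\]
The function $\psi$ is $1$-Lipschitz with values in $[-\rho,\rho]$. On each cube it is affine, with slope $\pm1$ in the first coordinate.

Let $e_1,e_2$ be the first two unit vectors, and let $C_j$ be the boundary of the rectangle with corners $m_j\pm\rho e_1$ and $m_j\pm\rho e_1+\rho e_2$. It has length $6\rho$ and lies in the $j$th cube, where $\phi_i=0$ for $i\ne j$. The function $\phi_j$ vanishes on three sides of $C_j$ and is a tent of height $\rho$ on the fourth. With a suitable orientation,
\[
A(C_j;\phi_j,\psi)=\rho^2,\qquad A(C_j;\phi_i,\psi)=0\quad(i\ne j).
\]

For $\xi\in\mathbb R^{N+1}$ with $\|\xi\|_1=1$, put $\phi=\sum_j\operatorname{sgn}(\xi_j)\phi_j$. The supports of the $\phi_j$ are at distance at least $2$ from each other, so $\phi$ is $1$-Lipschitz with values in $[-\rho,\rho]$. Define $g$ and $w$ by~\eqref{eq:gw}. Note that $w$ does not depend on $\xi$.

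Let $P_\xi$ choose $j$ with probability $|\xi_j|$, and then follow the rotation with outcome function $g$ along $C_j$ if $\xi_j>0$, or along its reverse if $\xi_j<0$. This distribution is ambiguous and belongs to the restricted class. Averaging the second equality in~\eqref{eq:rotation} over $j$ and using $Z\le1$, we get, for every $\xi$,
\[
G\ge\frac{2\gamma}{6\rho}\cdot\frac{\eps\rho^2}{8h}=\frac{\gamma\eps\rho}{24\,h}.
\]

The confusion matrices of $P_\xi$ are linear in the positive and negative parts of $\xi$, and hence continuous in $\xi$. Replacing $\xi$ by $-\xi$ exchanges them. By the Borsuk--Ulam theorem, some $P_\xi$ has $T(F_0,F_1)=T(F_1,F_0)$. For this distribution, exchanging the groups leaves the report unchanged, and Lemma~\ref{lem:swap} applies. The bound follows from $\rho\ge\frac18\min\{h,1/\eps,\lambda\}$.

\medskip
\emph{Upper bound.}
By Theorem~\ref{thm:upper}, $\hat G$ has error $O((\gamma/h)\min\{1,\eps h\})$. It therefore suffices to give an estimator with error $O(D\lambda\gamma\eps/h)$. If $N<6^D$, then $\lambda\ge n/6$ and $1+\delta\le7D\lambda$, so $\hat G$ already does this. Assume $N\ge6^D$, and now let $\rho=\lceil6n/N^{1/D}\rceil$. Then $\rho\le n$ and $\rho\le13\lambda$.

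Let $U$ be uniform on $\{0,\dots,\rho-1\}$ and independent of everything else. Round each point $x$ to the point $qx$ with coordinates
\[
(qx)^{(i)}=\min\big\{n,\ \rho\lfloor(x^{(i)}+U)/\rho\rfloor\big\}.
\]
Then $d(x,qx)\le D\rho$. The rounded points lie in a fixed coarse grid with at most $\lceil n/\rho\rceil+1\le3n/\rho$ levels per coordinate. Adjacent points $s,t$ are rounded to different points with probability at most $1/\rho$, and in that case $qs,qt$ are neighbors in the coarse grid, at distance at most $\rho$. Thus $\E_U\,d(qs,qt)\le1$.

For each group $l$ and each coarse edge $\{a,b\}$, with a fixed orientation, report the net flow
\[
\Pr[qv=a,\,q\hat v=b\mid\ell=l]-\Pr[qv=b,\,q\hat v=a\mid\ell=l].
\]
These probabilities include the average over $U$, so the report is a deterministic linear function of $(F_0,F_1)$. Its size is at most $2D(3n/\rho)^D\le2D\,2^{-D}N\le N$.

Fix a group and drop the index $l$. On the support of $\hat\pi$, the estimator knows $g(t)=\Pr[y=1\mid\hat v=t]$, which is an average of the values $f(s,t)$. Strong closeness gives $|f(s,t)-g(t)|\le2\eps$ on cells. It also gives $|g(t)-g(t')|\le\eps(d(t,t')+2)\le3\eps\,d(t,t')$ for $t\ne t'$. Extend $g$ to a $3\eps$-Lipschitz function on $V$ by the formula $\min_t[g(t)+3\eps\,d(\cdot,t)]$, and let $\omega=\omega_{g,w}$. On cells, $f(s,t)$ is within $4\eps$ of $(g(s)+g(t))/2$. By balance, the terms with $\hat\mu$ on the right of~\eqref{eq:main} sum to zero. Hence
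\begin{equation}
\label{eq:corr}
\big|Z(\mu-\hat\mu)-\E\,\omega(v,\hat v)\big|\le4\gamma\eps/h .
\end{equation}
We estimate $\mu$ by $\hat\mu+Z^{-1}\E\,\omega(qv,q\hat v)$. The mass $Z=\E\,w(\hat v)$ is known, and the expectation is determined by the report because $\omega$ is antisymmetric.

For any three vertices let $\tau(a,b,c)=\omega(a,b)+\omega(b,c)+\omega(c,a)$. Expanding gives
\[
2\tau(a,b,c)=(g(c)-g(a))(w(b)-w(a))-(g(b)-g(a))(w(c)-w(a)),
\]
so $|\tau(a,b,c)|\le(3\eps/h)\,d(a,b)\,d(a,c)$. Moreover,
\[
\omega(v,\hat v)-\omega(qv,q\hat v)+\big[\omega(\hat v,q\hat v)-\omega(v,qv)\big]
=\tau(\hat v,q\hat v,v)+\tau(qv,v,q\hat v).
\]
The bracket has mean zero, since $v$ and $\hat v$ have the same law and are independent of $U$. Therefore
\[
\big|\E\,\omega(v,\hat v)-\E\,\omega(qv,q\hat v)\big|
\le\frac{3\eps}h\,D\rho\;\E\big[d(v,\hat v)+d(qv,q\hat v)\big]
\le\frac{6D\rho\,\gamma\eps}h .
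\]
Combine this with~\eqref{eq:corr}, divide by $Z\ge1/4$, and sum over the groups. The error is at most $8(4+6D\rho)\gamma\eps/h=O(D\lambda\gamma\eps/h)$.
\end{proof}

\section{Conclusion}

We have determined when matching precision to recall makes the mistakes of a many-valued proxy cancel. For hard strata the loss relative to the binary case is governed by the largest diameter of a block of the confusion graph. For smooth strata it is governed by the hyperbolicity. In both cases no estimator avoids the loss, and on grids no short report on the proxy avoids it either.

A practitioner who controls smoothly for one graded covariate or a taxonomy can rely on matched counts, provided that closeness holds. With two graded covariates, or a cyclic one, the same guarantee needs information about the direction of the mistakes within each group. Symmetry of the confusion matrices is one sufficient condition. The best report of a given size on a general confusion graph remains open.

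\appendix

\section{Proofs from Section~\ref{sec:simple}}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Remove an edge $\{s,t\}$, and let $S$ be the component containing $s$. No other edge leaves $S$, so
\[
F_l(s,t)-F_l(t,s)=\pi_l(S)-\hat\pi_l(S)=0 .
\]
Thus $F_l$ and $f_l$ are both symmetric, and the terms $(s,t)$ and $(t,s)$ in~\eqref{eq:main} cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Take a simple cycle $(x_0,\dots,x_L=x_0)$ with $L\ge3$, and draw $(v,\hat v,\ell)$ as in the rotation along it. The proxy is balanced, $\pi_0=\pi_1$ and $F_0=F_1^\top$, which gives the first property. Let $y=1$ exactly when $\{v,\hat v\}=\{x_0,x_1\}$, which gives the second.

The value $x_0$ has precision and recall $1-\gamma$. In group $1$, the event $y=1$ is the mistake $(x_0,x_1)$, so $\mu_1=\gamma$ and $\hat\mu_1=0$. In group $0$ it is the mistake $(x_1,x_0)$, so $\mu_0=0$ and $\hat\mu_0=\gamma$.
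\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\beta=\min\{1,\eps\,b(H)\}$, and let $w$ be the indicator of a set $S$. By balance, the off-diagonal part of $F_l$ is a nonnegative combination of directed simple cycles of mistakes, including cycles of length two. Each such cycle lies in one block, and it leaves $S$ as often as it enters. Pair its exits with its entries. By closeness, each pair contributes to~\eqref{eq:main} at most $\beta$ times the coefficient of the cycle, in absolute value. The exits have total mass $\Pr[v\in S,\hat v\notin S\mid\ell=l]\le\gamma_AZ_l$. Hence $|\mu_l-\hat\mu_l|\le\gamma_A\beta$, which proves the upper bound.

For the lower bound, choose $a,z$ in one block with $d(a,z)=b(H)$. There is a directed simple cycle $(x_0,\dots,x_L)$ through both. If they are adjacent, use the cycle of length two. Otherwise the block is 2-connected, and any two of its vertices lie on a cycle. Let $S$ be the arc that starts at $a$ and ends just before $z$. Exchanging $a$ and $z$ if necessary, we have $|S|\le|V|/2$, and so $\eta=|S|\gamma_A\le1/2$. The function
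\[
\phi(t)=\beta/2-\min\{\beta,\eps\,d(t,z)\}
\]
is $\eps$-Lipschitz with values in $[-1/2,1/2]$, and $\phi(z)-\phi(a)=\beta$.

Let the groups be equally likely. In both groups let $\hat v=x_I$ with $I$ uniform, and let $v=x_{I-1}$ with probability $\eta$ and $v=\hat v$ otherwise. Put
\[
f_1(s,t)=\frac12+\phi(t)\quad(s\ne t),\qquad
f_1(t,t)=\frac12-\frac{\eta}{1-\eta}\,\phi(t),\qquad f_0=1-f_1 .
\]
These are probabilities, the proxy is balanced, and closeness holds. Also $\Pr[y=1\mid\hat v,\ell]=1/2$ and $F_0=F_1$, so the distribution is ambiguous.

The only mistake leaving $S$ has $\hat v=z$, and the only one entering $S$ has $\hat v=a$. Each has probability $\eta/L$, while $S$ has mass $|S|/L$. So the precision and recall of $S$ are $1-\gamma_A$, and~\eqref{eq:main} gives $\mu_1=\frac12+\gamma_A\beta$ and $\mu_0=\frac12-\gamma_A\beta$. Thus $G=2\gamma_A\beta$. Exchanging the groups does not change $(F_0,F_1)$, so Lemma~\ref{lem:swap} completes the proof.
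\end{proof}

\end{document}
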